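# A SIZE-INDEPENDENT STABILITY THEOREM FOR THE LINEARITY CONDITION IN NEURONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution of firing patterns is linear if the probability that a neuron fires, given the other neurons, is an affine function of their states. Xu, Bi, Zhou and Cai proposed this condition to explain the success of the second order maximum entropy model, and found that it holds approximately in simulations. We ask whether a nearly linear distribution must be near an exactly linear one, uniformly in the number $n$ of neurons. We prove that it must, provided that the conditional firing probabilities and their linear predictions stay away from 0 and 1. Both errors are averaged over neurons and maximized over patterns. If the deviation from linearity is $\eta$ and all probability increments are at most $\delta$ in size, the distribution is within $O((\eta+\delta)^{1/32})$ of a product of homogeneous urn models, up to exchanging activity and silence for some neurons. No symmetry, sign condition or architecture is assumed. We also show that equal positive increments of fixed total strength are compatible with near linearity on random regular graphs of large degree, but not on band graphs of large degree at most $n/4$.

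## 1. Introduction

A population of $n$ neurons has $2^n$ firing patterns, so any usable description of a large population needs some structural assumption. The second order maximum entropy (MaxEnt) model keeps only firing rates and pairwise correlations. It describes small groups of neurons well [13], although this success need not extend to large groups [11].

Xu, Bi, Zhou and Cai [14] traced the success of the model to a *linearity condition*: the increments that active neurons induce in the conditional firing probability of another neuron add up. They showed that if the condition holds exactly and the increments have size $\delta$, then the effective interactions of order $k$ are $O(\delta^{k-1})$. They allowed nonhomogeneous increments, and found numerically that asynchronous Hodgkin–Huxley networks satisfy the condition approximately. Their theory thus concerns exactly linear states, while their evidence concerns nearly linear ones. Is every nearly linear state near an exactly linear one, however large the network?

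One cannot simply replace the conditional probabilities by their linear predictions, because prescribed conditionals usually belong to no joint distribution [1, 2]. Some exactly linear states are classical, such as Pólya urns and the zero-field Ising ring [6]. Urn laws have been characterized through their predictive probabilities [7, 12], but those results assume exact identities and exchangeability. For fixed $n$, compactness answers our question, with no control as $n$ grows. We know of no earlier answer that is uniform in $n$.

In this work we give such an answer. We assume that the conditional probabilities and their linear predictions lie in a fixed interval $[c,1-c]$. Errors are averaged over neurons and maximized over all patterns. Under these conventions, a state with a small linearity defect $\eta$ is close to an exactly linear state (Theorem 6.1). When all increments are at most $\delta$ in size, the distance is at most $C(\eta+\delta)^{1/32}$, where $C$ depends only on $c$, and the approximating state can be identified (Theorem 5.1). It consists of independent groups, each homogeneous and all-to-all coupled after activity and silence are exchanged for some neurons. In the weak increment regime, homogeneity within groups is therefore a consequence of linearity.

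The main tool is a decomposition theorem for a symmetric matrix that almost commutes with the squares of its own outputs (Theorem 4.1). The closest result we know is Kun's decomposition of bounded degree graphs into expanders [9], and we borrow from such arguments the idea of removing small sets first. Our matrices have both signs and unbounded degree, so their entries between different groups need not have small total size. Kitaev [8] proved dimension-free rigidity for almost idempotent quantum channels, assuming positivity and a much stronger norm. The cut norm and the refinement of partitions come from regularity lemmas [5].

Section 2 fixes the setting. Section 3 turns near linearity into a commutation relation, which Section 4 solves. Sections 5 and 6 prove the two stability theorems. Section 7 gives consequences for network architecture and for the MaxEnt model, and Section 8 concludes.

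## 2. The linearity condition

A *state* is a strictly positive distribution $P$ of patterns $\sigma\in\{0,1\}^n$. Let $e_j$ be the pattern in which only neuron $j$ fires, and put

$$F_i(\sigma)=P(\sigma_i=1\mid\sigma_j,\ j\ne i),\qquad p_i=F_i(0),\qquad \delta_{ij}=F_i(e_j)-p_i .$$

With $\Delta=(\delta_{ij})$, the linear prediction is $\ell(x)=p+\Delta x$. The linearity index of [14] is $R_{i,T}=F_i(1_T)/\ell_i(1_T)$, where $T$ is the set of active neurons. The state is *linear* if $F=\ell$, or equivalently if every $F_i$ is affine.

For vectors and matrices we use the normalized norms

$$\|f\|_1=\frac1n\sum_i|f_i|,\qquad \|X\|_\square=\max_{y\in[-1,1]^n}\|Xy\|_1 .$$

The cut norm $\|X\|_\square$ is invariant under transposition and is at most $n^{-1}\sum|X_{ij}|$. It does not increase when $X$ is multiplied on either side by a diagonal matrix with entries in $[-1,1]$. Vectors are multiplied entrywise and identified with diagonal matrices, so that $[g,X]_{ij}=(g_i-g_j)X_{ij}$.

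The *defect* and the largest increment of $P$ are

$$\eta=\max_\sigma\|F(\sigma)-\ell(\sigma)\|_1,\qquad \delta=\max_{i,j}|\delta_{ij}| .$$

Fix $0<c<1/2$. We call $P$ *$c$-regular* if all $F_i(\sigma)$ and $\ell_i(\sigma)$ lie in $[c,1-c]$. Then $\eta\le\max|R_{i,T}-1|$ and $\sum_j|\delta_{ij}|\le1$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $c$.

Let $L(u)=\log\frac{u}{1-u}$ and $w_i=p_i(1-p_i)$. The second order interactions

$$J_{ij}=\log\frac{P(e_i+e_j)P(0)}{P(e_i)P(e_j)}=L(p_i+\delta_{ij})-L(p_i)\quad(i\neq j),\qquad J_{ii}=0,$$

form a symmetric matrix. In a $c$-regular state,

$$|\delta_{ij}|\le|J_{ij}|\le C|\delta_{ij}|,\qquad \delta_{ij}=w_iJ_{ij}+O(\delta_{ij}^2).\tag{2.1}$$

Hence all absolute row and column sums of $J$ and $\Delta$ are at most $C$.

We compare two states through their conditional log odds, which are the "fundamental terms" of [14]:

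$$\operatorname{dist}(P,Q)=\max_\sigma\|L(F^P(\sigma))-L(F^Q(\sigma))\|_1 .$$

The *multilinear extension* of a function of $\sigma$ is its expectation when the $\sigma_i$ are independent with means $x_i\in[0,1]$. Its derivative $\partial_i$ is the extension of the difference between the values at $\sigma_i=1$ and $\sigma_i=0$.

**Lemma 2.1.** *For all $\sigma$, $\ |\log(P(\sigma)/Q(\sigma))|\le n\operatorname{dist}(P,Q)$.*

*Proof.* The gradient of the multilinear extension of $\log(P/Q)$ is an average of the vectors $L(F^P)-L(F^Q)$. Integrating along a segment shows that any two values of $\log(P/Q)$ differ by at most $n\operatorname{dist}(P,Q)$. Since $P$ and $Q$ both sum to one, the minimum is nonpositive and the maximum is nonnegative. ∎

We now describe the homogeneous linear states. Given signs $s_i=\pm1$, write $\tilde x_i=x_i$ if $s_i=1$ and $\tilde x_i=1-x_i$ otherwise. Let $B$ be a group of at least two neurons, and let $\psi:[0,1]\to(0,1)$ be affine. The *urn* on $B$ gives a pattern with $\sum_{i\in B}\tilde\sigma_i=k$ a probability proportional to

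$$\exp\sum_{m=0}^{k-1}L\Big(\psi\Big(\frac{m}{|B|-1}\Big)\Big).$$

The conditional probability that $\tilde\sigma_i=1$ is $\psi$ evaluated at the mean of $\tilde\sigma$ over $B\setminus\{i\}$, so the urn is linear. For increasing $\psi$, the law of $\tilde\sigma$ is the Pólya, or beta-binomial, model used for neural data in [10]. An *urn state* is a product of urns on disjoint groups and of independent single neurons.

## 3. A commutation relation

Consider first a linear state of three neurons. Computing the third order interaction from neuron 1 and from neuron 2 gives

$$J_{123}=(2p_1-1)J_{12}J_{13}+O(\delta^3)=(2p_2-1)J_{12}J_{23}+O(\delta^3).$$

Linearity therefore constrains the increments. However, both sides are $O(\delta^2)$, so a single constraint says nothing once the defect exceeds $\delta^2$. In a large network we must add many constraints coherently, and Stokes' theorem does this.

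Let $V_i$ be the multilinear extension of $\sigma\mapsto L(\ell_i(\sigma))$. Define the *curl* $\Omega_{ij}=\partial_jV_i-\partial_iV_j$.

**Lemma 3.1.** *In a $c$-regular state, $\|\Omega(x)\|_\square\le C\sqrt\eta$ for all $x\in[0,1]^n$.*

*Proof.* If $H$ is the multilinear extension of $\log P$, then $\|\nabla H-V\|_1\le C\eta$ on the cube. Also $|\partial_k\partial_jV_i|\le C|\delta_{ij}||\delta_{ik}|$, which gives $\|\Omega(x)-\Omega(x')\|_\square\le C\|x-x'\|_\infty$.

Call $y\in[-1,1]^n$ inward if $y_i\ge0$ where $x_i\le1/2$ and $y_i\le0$ elsewhere. For inward $y,z$ and $\rho\le1/4$, the parallelogram $x+ty+t'z$, $0\le t,t'\le\rho$, lies in the cube. Integrating around its boundary,

$$\Big|\int_0^\rho\!\!\int_0^\rho z^{T}\Omega(x+ty+t'z)\,y\,dt\,dt'\Big|=\Big|\oint(V-\nabla H)\cdot dx\Big|\le C\rho\eta n .$$

Thus $|z^T\Omega(x)y|\le Cn(\eta/\rho+\rho)$. Take $\rho=\sqrt\eta/4$, or let $\rho\to0$ if $\eta=0$. Every vector of $[-1,1]^n$ is a difference of two inward vectors, and the lemma follows. ∎

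Choose $C_0=C_0(c)$ so that $M=C_0^{-1}w^{1/2}Jw^{1/2}$ has absolute row sums at most 1. Put

$$b_i=\beta(p_i)\in[-1,1],\qquad \beta(u)=\sqrt{c(1-c)}\,\frac{1-2u}{\sqrt{u(1-u)}} .$$

**Lemma 3.2.** *In a $c$-regular state, for all $y\in[-1,1]^n$,*

$$\|[(My)^2,M]\|_\square+\|[b\,My,M]\|_\square\le C\sqrt{\eta+\delta}.$$

*Proof.* Under a product law, $\ell_i(\sigma)$ has variance at most $\sum_j\delta_{ij}^2\le\delta$. Taylor's formula and (2.1) therefore give

$$\partial_jV_i(x)=g_iJ_{ij}+O(\delta|J_{ij}|),\qquad g=\frac{w}{\ell(x)(1-\ell(x))}.$$

By Lemma 3.1, $\|[g,J]\|_\square\le C\sqrt{\eta+\delta}$. The same bound holds for $[g^{-1},J]=-g^{-1}[g,J]g^{-1}$. Since $\ell(x)=p+wJx+O(\delta)$,

$$g^{-1}=1+(1-2p)Jx-w(Jx)^2+O(\delta).$$

Hence $X(x)=[(1-2p)Jx-w(Jx)^2,\,J]$ has cut norm $O(\sqrt{\eta+\delta})$ on $[0,1]^n$.

For $x\in[-1,1]^n$, the point $\frac12\mathbf 1+t(x-\frac12\mathbf 1)$ lies in $[0,1]^n$ when $|t|\le1/3$. Along this line $X$ is quadratic in $t$, so interpolation at $t=0,\pm1/3$ extends the bound to $X(x)$. Now take the even and odd parts of $X$ and substitute $x=w^{1/2}y$. ∎

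## 4. Decomposition into homogeneous groups

For a sign vector $s$, let $s_B$ equal $s$ on $B$ and zero elsewhere. If $M=\sum_B\lambda_Bs_Bs_B^T/|B|$ with disjoint groups $B$, then $(My)^2$ is constant on each group and commutes with $M$. We prove an approximate converse. The groups may be arbitrarily many and of very different sizes. Constants in this section are absolute.

**Theorem 4.1.** *Let $M$ be real symmetric, with zero diagonal and absolute row sums at most 1. Let $b\in[-1,1]^n$ and $0<\tau\le1$. Suppose that for all $y\in[-1,1]^n$,*

$$\|[(My)^2,M]\|_\square\le\tau^8,\qquad \|[b\,My,M]\|_\square\le\tau^8 .$$

*Then there are disjoint groups $B$, a sign vector $s$, and numbers $\lambda_B$ with $|\lambda_B|\le\min(1,|B|\max|M_{ij}|)$, such that*

$$\Big\|M-\sum_B\lambda_B\frac{s_Bs_B^T}{|B|}\Big\|_\square\le C\tau,\qquad \frac1n\sum_B\frac{|\lambda_B|}{|B|}\sum_{i,j\in B}|s_ib_i-s_jb_j|\le C\tau.\tag{4.1}$$

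For a partition $\mathcal P$, let $X_{\mathcal P}$ be $X$ with the entries between different cells set to zero. It is the average of $\zeta X\zeta$ over sign vectors $\zeta$ that are constant on cells, so $\|X_{\mathcal P}\|_\square\le\|X\|_\square$. Put $\operatorname{cut}(\mathcal P)=\|M-M_{\mathcal P}\|_\square$. The common refinement of two partitions satisfies $M-M_{\mathcal P\vee\mathcal Q}=(M-M_{\mathcal P})+(M-M_{\mathcal Q})_{\mathcal P}$, and so

$$\operatorname{cut}(\mathcal P\vee\mathcal Q)\le\operatorname{cut}(\mathcal P)+\operatorname{cut}(\mathcal Q).\tag{4.2}$$

We first show how almost commuting functions produce partitions, in spite of the signs in $M$.

**Lemma 4.1.** *Let $\Phi_1,\dots,\Phi_n\in\mathbb R^m$, $g^\omega_i=\omega\cdot\Phi_i$ and $\alpha,D>0$. Suppose that $\|[g^\omega,M]\|_\square\le\alpha$ for all $\omega\in[-1,1]^m$. If a random partition $\mathcal Q$ separates each pair $i,j$ with probability at most $D\|\Phi_i-\Phi_j\|_\infty$, then $\mathbb E\operatorname{cut}(\mathcal Q)\le4\sqrt{\alpha D}$.*

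*Proof.* With $\omega$ uniform on $[-1,1]^m$, set $M^t_{ij}=M_{ij}\,\mathbb E\cos\big(t(g_i^\omega-g_j^\omega)\big)$. Its derivative in $t$ is the expectation of

$$-[g^\omega,M]_{ij}\,(\sin tg_i^\omega\cos tg_j^\omega-\cos tg^\omega_i\sin tg^\omega_j).$$

Hence $\|M-M^t\|_\square\le2t\alpha$. The expected cosine equals $\prod_k(\sin u_k)/u_k$, where $u_k=t(\Phi_{ik}-\Phi_{jk})$. Thus $|M^t_{ij}|\,\|\Phi_i-\Phi_j\|_\infty\le|M_{ij}|/t$, and

$$\mathbb E\operatorname{cut}(\mathcal Q)\le2\|M-M^t\|_\square+\frac1n\sum_{i,j}|M^t_{ij}|\Pr(\mathcal Q\text{ separates }i,j)\le4t\alpha+\frac Dt .$$

Take $t=\frac12\sqrt{D/\alpha}$. ∎

*Proof of Theorem 4.1.* Call a set $S$ *cohesive* if $|v^TMv|>2\tau|S|$ for some $v$ with entries $\pm1$ on $S$ and zero elsewhere.

*Step 1: separating the scales.* Choose $S_1,S_2,\dots$ successively, taking $S_k$ to be a smallest cohesive set disjoint from its predecessors, until none remains. Let $v_k$ witness that $S_k$ is cohesive. Removing $i$ from $S_k$ changes the quadratic form by $2|(Mv_k)_i|$ in absolute value, and leaves a set that is not cohesive. Therefore

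$$|(Mv_k)_i|>\tau\qquad(i\in S_k).\tag{4.3}$$

Put $\Phi_{ik}=(Mv_k)_i^2$. If all $\omega_k\in[0,1]$, then $g^\omega=\mathbb E(My)^2$, where $y=\sum_k\pm\sqrt{\omega_k}\,v_k\in[-1,1]^n$ has independent fair signs. Splitting a general $\omega$ into positive and negative parts, we may take $\alpha=2\tau^8$ in Lemma 4.1.

Choose $t$ uniformly in $[\tau^2/4,\tau^2]$. Label $i$ by the first $k$ with $\Phi_{ik}>t$, or by 0 if there is none. As $\sum_k|(Mv_k)_i|\le1$, at most $2/\tau$ coordinates of $\Phi_i$ exceed $\tau^2/4$. So $i$ and $j$ get different labels only if $t$ lies between $\Phi_{ik}$ and $\Phi_{jk}$ for one of at most $4/\tau$ indices $k$. We may thus take $D=6/\tau^3$. For some $t$, the partition $\mathcal C$ by labels then has $\operatorname{cut}(\mathcal C)\le14\tau$.

Let $E_k$ be the cell with label $k$. By (4.3), $E_0$ avoids every $S_k$, so it contains no cohesive set. For $k\ge1$, $E_k$ avoids $S_1,\dots,S_{k-1}$, so its cohesive subsets have at least $|S_k|$ elements. Moreover $\tau|E_k|/2\le\sum_i|(Mv_k)_i|\le|S_k|$. Consequently,

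$$|B|\ge\tau|\hat B|/2\quad\text{whenever a cohesive set }B\text{ lies in a cell }\hat B\text{ of }\mathcal C.\tag{4.4}$$

*Step 2: refining the cells.* Among the refinements of $\mathcal C$, let $\mathcal P$ minimize

$$\operatorname{cut}(\mathcal P)+\tau\,\Gamma(\mathcal P),\qquad \Gamma(\mathcal P)=\frac1n\sum_{B\in\mathcal P}\frac{|B|^2}{|\hat B|}\in(0,1].$$

Comparison with $\mathcal C$ gives $\operatorname{cut}(\mathcal P)\le15\tau$. Our groups are the cohesive cells of $\mathcal P$. Denote their family by $\mathcal B$ and define the seminorm

$$\operatorname{osc}(f)=\frac1n\sum_{B\in\mathcal B}\frac1{|B|}\sum_{i,j\in B}|f_i-f_j|\le2\|f\|_1 .$$

Let $g\in[-1,1]^n$ satisfy $\|[g,M]\|_\square\le\tau^8$. Let $\mathcal Q$ split the indices according to whether $g_i$ exceeds a uniform threshold in $[-1,1]$. It separates $i,j$ with probability $|g_i-g_j|/2$. Using in turn (4.4), the minimality of $\mathcal P$ with (4.2), and Lemma 4.1,

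$$\frac{\tau^2}4\operatorname{osc}(g)\le\tau\,\mathbb E\big[\Gamma(\mathcal P)-\Gamma(\mathcal P\vee\mathcal Q)\big]\le\mathbb E\operatorname{cut}(\mathcal Q)\le3\tau^4 .$$

Apply this to $b\,My$ and $(My)^2$, and use $||u|-|v||\le\tau+|u^2-v^2|/\tau$. We obtain

$$\operatorname{osc}(b\,My)\le12\tau^2,\qquad\operatorname{osc}(|My|)\le13\tau\qquad(y\in[-1,1]^n).\tag{4.5}$$

*Step 3: reducing each group to rank one.* Let $N$ keep only the diagonal blocks of $M$ on the groups. On a cell $B$ that is not cohesive, the bound $|v^TMv|\le2\tau|B|$ extends to $[-1,1]^B$ by multilinearity. Polarization bounds the bilinear form there by $4\tau|B|$. Hence $\|M-N\|_\square\le19\tau$, and (4.5) gives $\operatorname{osc}(|Ny|)\le C\tau$.

Choose $y_0\in[-1,1]^n$ maximizing $\|Ny_0\|_1$. Put $f_0=Ny_0$, and choose signs $s$ with $sf_0=|f_0|$. For $f=Ny$ with $y\in[-1,1]^n$, we have entrywise

$$\Big|\,sf-\frac{|f_0+f|-|f_0-f|}2\Big|=(|f|-|f_0|)_+ .$$

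Since $N$ is block diagonal, $y_0$ is maximizing in each group separately. So $|f|-|f_0|$ has nonpositive mean on each group, and it vanishes outside the groups. The right side therefore has $\|\cdot\|_1$ norm at most $\operatorname{osc}(|f|-|f_0|)\le C\tau$. Also $|f_0\pm f|/2=|N(y_0\pm y)/2|$ has oscillation at most $C\tau$. Thus $\operatorname{osc}(sNy)\le C\tau$.

With $\Pi=\sum_{B\in\mathcal B}s_Bs_B^T/|B|$, this gives $\|N-\Pi N\|_\square\le C\tau$. By transposition, $\|N-N\Pi\|_\square\le C\tau$. As $\Pi$ contracts $\|\cdot\|_1$, we conclude that $\|M-\Pi N\Pi\|_\square\le C\tau$. This is the first bound in (4.1), with $\lambda_B=s_B^TMs_B/|B|$. The second sum in (4.1) equals $\operatorname{osc}(b\,\Pi N\Pi s)$, which is at most $\operatorname{osc}(b\,Ms)+C\tau\le C\tau$. ∎

## 5. Networks with weak increments

We now convert the decomposition of $M$ into a distribution of firing patterns.

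**Theorem 5.1.** *Let $P$ be a $c$-regular state of any number of neurons, with defect $\eta$ and largest increment $\delta$. There is a $c$-regular urn state $Q$, with increment matrix $\Delta^Q$, such that*

$$\operatorname{dist}(P,Q)+\|\Delta-\Delta^Q\|_\square\le C(\eta+\delta)^{1/32}.$$

*Each urn $B$ of $Q$ satisfies $1/|B|\le C(\eta+\delta)^{1/32}$. The constant $C$ depends only on $c$.*

*Proof.* If $\eta+\delta=0$, the neurons are independent and we take $Q=P$. If $\eta+\delta$ exceeds a constant depending on $c$, the uniform distribution will do. Otherwise Lemma 3.2 lets us apply Theorem 4.1 with $\tau=C(\eta+\delta)^{1/16}$.

Put $\nu=\sqrt\tau$ and discard the groups with $|\lambda_B|<\nu$. This changes the matrix in (4.1) by at most $\nu$ in cut norm. The remaining groups have $1/|B|\le C\delta/\nu\le\nu\le1/2$.

We have $s_ib_i=\beta(\tilde p_i)$, and $|\beta'|$ is bounded below. So (4.1) gives

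$$\frac1n\sum_B\frac1{|B|}\sum_{i,j\in B}|\tilde p_i-\tilde p_j|\le C\nu.\tag{5.1}$$

By (2.1), $\Delta$ is within $C\delta$ of $C_0w^{1/2}Mw^{-1/2}$ in cut norm. Since $w_i=\tilde p_i(1-\tilde p_i)$, we also have $|\sqrt{w_i/w_j}-1|\le C|\tilde p_i-\tilde p_j|$. Hence (4.1) and (5.1) imply

$$\Big\|\Delta-\sum_BC_0\lambda_B\frac{s_Bs_B^T}{|B|}\Big\|_\square\le C\nu.\tag{5.2}$$

Note that $\tilde\ell_i(x)=\tilde p_i+s_i(\Delta x)_i$, and that $s_jx_j$ differs from $\tilde x_j$ by a constant. Let $\bar x_B$ be the mean of $\tilde x$ over $B$. By (5.1) and (5.2), there are affine functions $\psi_B$ such that, for all $x\in[0,1]^n$,

$$\sum_B\sum_{i\in B}|\tilde\ell_i(x)-\psi_B(\bar x_B)|+\sum_{i\notin\bigcup B}|\ell_i(x)-p_i|\le C\nu n.\tag{5.3}$$

Move $\psi_B(0)$ and $\psi_B(1)$ to the nearest points of $[c,1-c]$, keeping $\psi_B$ affine. By (5.3) at $\tilde x=0$ and $\tilde x=\mathbf 1$, these displacements, weighted by $|B|$, sum to at most $C\nu n$. So (5.3) remains valid with a larger constant.

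Let $Q$ be the product of the urns $(B,s,\psi_B)$, with every other neuron independent and firing with probability $p_i$. The means over $B$ and over $B\setminus\{i\}$ differ by at most $1/|B|\le\nu$. Thus $\|\ell(x)-\ell^Q(x)\|_1\le C\nu$ on the cube. Since $F^Q=\ell^Q$ and $L$ is Lipschitz on $[c,1-c]$, we get $\operatorname{dist}(P,Q)\le C(\nu+\eta)$. Subtracting the estimates at $x=(\mathbf 1\pm y)/2$ gives the bound on $\Delta-\Delta^Q$. ∎

**Remark 5.1.** By Lemma 2.1, the probability of every pattern is determined, up to a factor $\exp(C(\eta+\delta)^{1/32}n)$, by $O(n)$ parameters. No relation between $\eta$, $\delta$ and $n$ is required.

## 6. Networks with arbitrary increments

Strong increments allow other linear states. An odd function of two signs is linear in them, so an Ising model is linear whenever each local field has at most two terms [6]. Stability survives, although our proof no longer gives an explicit rate.

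**Theorem 6.1.** *For every $c\in(0,1/2)$ and $\varepsilon>0$ there is $\eta_0>0$ with the following property. For every $n$, and every $c$-regular state $P$ of $n$ neurons with defect at most $\eta_0$, there is an exactly linear state $Q$ with $\operatorname{dist}(P,Q)\le\varepsilon$.*

*Proof.* Put $\xi_k=2\sigma_k-1$, $\xi_0=1$ and $\delta_{i0}=2p_i-1+\sum_{j\ge1}\delta_{ij}$. Then

$$m_i:=2\ell_i-1=\sum_{k=0}^n\delta_{ik}\xi_k,\qquad\sum_{k=0}^n|\delta_{ik}|\le1-2c,\qquad L(\ell_i)=2\operatorname{artanh}m_i .$$

Deleting terms from $m_i$ keeps $\ell_i$ in $[c,1-c]$. If a system of affine conditional probabilities has zero curl, then $V=\nabla H$ for a multilinear $H$, and the system belongs to the linear state proportional to $e^H$.

Fix a small $\gamma>0$ and let $R=\lceil1/\gamma\rceil$. Choose $\gamma^{32}=\theta_1>\dots>\theta_{R+1}$, each sufficiently small in terms of $c$, $\gamma$ and its predecessor. Finally choose $\eta_0$ sufficiently small in terms of all of these.

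For consecutive thresholds $\theta>\theta'$, call a pair *strong* if $|J_{ij}|>\theta$, *weak* if $|J_{ij}|\le\theta'$, and *intermediate* otherwise. Let $\mu_i$ be the sum of $|\delta_{ij}|$ over intermediate pairs. By the pigeonhole principle, we can pick the two thresholds so that $\|\mu\|_1\le\gamma$. Below, $K$ denotes constants depending only on $c$ and $\theta$. Terms $o(1)$ tend to zero with $\eta$, uniformly in $n$ and $P$.

The graph $G$ of pairs that are not weak has degrees at most $C/\theta'$, so it is a union of at most $C/\theta'$ matchings. Apply $\|X_{\mathcal P}\|_\square\le\|X\|_\square$ to the partition defined by each matching. Lemma 3.1 then gives

$$\frac1n\sum_{ij\in G}|\Omega_{ij}(\sigma)|\le C\sqrt\eta/\theta'\qquad\text{for all }\sigma.\tag{6.1}$$

In Steps 1 and 2, $\mathbb E$ refers to uniform $\sigma$. Call $i$ *good* if $\mathbb E|\Omega_{jk}|\le\eta^{1/4}$ for every edge $jk$ of $G$ with $j$ equal or adjacent to $i$. By (6.1), only a fraction $o(1)$ of the neurons are not good.

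*Step 1: bounded blocks.* Suppose that $i$ is good and that at least three of $|\delta_{i0}|,|J_{i1}|,\dots,|J_{in}|$ exceed $\theta$. Fix three such indices. Let $j$ be a neighbor of $i$ in $G$, and write $m_i=u+\delta_{ij}\xi_j$ and $m_j=u'+\delta_{ji}\xi_i$. The subtraction formula for $\tanh$ gives

$$\tanh(\tfrac12\partial_jV_i)=\frac{2\delta_{ij}}{1+\delta_{ij}^2-u^2},$$

and likewise with $i$ and $j$ exchanged. Hence

$$\big|\delta_{ij}(1+\delta_{ji}^2-u'^2)-\delta_{ji}(1+\delta_{ij}^2-u^2)\big|\le C|\Omega_{ij}| .$$

Take the Fourier coefficient of $\xi_k\xi_l$ and divide by $\delta_{ij}$, whose size is at least $\theta'/C$. For distinct $k,l\in\{0,\dots,n\}\setminus\{i,j\}$ we obtain

$$\delta_{jk}\delta_{jl}=\frac{\delta_{ji}}{\delta_{ij}}\,\delta_{ik}\delta_{il}+o(1),\qquad C^{-1}\le\frac{\delta_{ji}}{\delta_{ij}}\le C .$$

Choosing $k,l$ among the three fixed indices shows that $|\delta_{jk}|\ge1/K$. Keeping this $k$ and varying $l$ gives

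$$|\delta_{jl}|\le K|\delta_{il}|+o(1),\qquad|\delta_{il}|\le K|\delta_{jl}|+o(1)\qquad(l\ne i,j).\tag{6.2}$$

One of the three indices is a neuron $k\ne j$. For it $|\delta_{jk}|\ge1/K$, so $|\delta_{kj}|\ge1/K$ by (2.1). Applying (6.2) to the neighbor $k$, with $l=j$, yields $|\delta_{ij}|\ge1/K$.

Let the *block* $B$ consist of $i$ and its neighbors. Then $|B|\le K$. By (6.2), $|J_{jl}|\ge1/K$ for pairs inside $B$, and $|J_{jl}|\le K\theta'$ for pairs leaving $B$. Since $\theta'$ is small, no pair inside $B$ is weak, no pair leaving $B$ is strong, and $B$ is a component of the graph $\{|J_{jl}|>\sqrt{\theta'}\}$. In particular, distinct blocks are disjoint.

For $j\in B$, delete from $m_j$ the terms with indices outside $B\cup\{0\}$. The deleted part has mean square at most $K\theta'$. So the truncated system on $B$ has curl of mean absolute value at most $K\sqrt{\theta'}+o(1)$. The affine systems on at most $K$ neurons with values in $[c,1-c]$ form a compact set. For small $\theta'$, the truncated system is therefore uniformly within $\gamma$ of one with zero curl, that is, of a $c$-regular linear state on $B$.

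*Step 2: paths and rings.* Let $U$ be the set of good neurons that belong to a strong pair but to no block. For $i\in U$, keep in $m_i$ only the strong terms, together with $\delta_{i0}$ if $|\delta_{i0}|>\theta$. At most two terms remain, and the deleted part has mean square at most $\theta$. The artanh of the truncated sum is $\sum_ka_{ik}\xi_k$, over the same indices, with $|a_{ik}|\le C$.

For a strong pair in $U$, the truncated curl is $4(a_{ij}-a_{ji})$. Hence $|a_{ij}-a_{ji}|\le C\sqrt\theta+o(1)$. Put on $U$ the Ising model with fields $a_{i0}$ and with couplings $(a_{ij}+a_{ji})/2$ on the strong pairs. Each local field has at most two terms, so this state is linear. Its conditional probabilities are within $C\sqrt\theta+o(1)$ of the truncated ones, except at the $o(1)n$ neurons having a strong partner that is not good.

*Step 3: weak increments decouple from strong ones.* Let $W$ be the union of all blocks and all strong pairs. Let $\Lambda$ be the part of $\Delta$ on weak pairs. We claim that

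$$\|1_W\Lambda\|_\square+\|\Lambda1_W\|_\square\le C\gamma.\tag{6.3}$$

Put $g=L'(\ell(\sigma))=4/(1-m^2)$. On a weak pair, $\partial_jV_i=g_i\delta_{ij}+O(\theta'|\delta_{ij}|)$. Lemma 3.1 and (6.1) therefore give, for all $\sigma$,

$$\|g\Lambda-\Lambda^Tg\|_\square\le C\theta'+o(1).$$

Fix $y\in[-1,1]^n$, and consider the two product laws under which $(\xi_1,\dots,\xi_n)$ has mean $\pm y/2$. Under either law, multiply the last matrix on the left by $g-\mathbb Eg$ and take expectations. The entries become

$$\operatorname{Var}(g_i)\Lambda_{ik}-\operatorname{Cov}(g_i,g_k)\Lambda_{ki}.$$

Revealing the spins one at a time shows that $|\operatorname{Cov}(g_i,g_k)|\le C\sum_{j\ge1}|\delta_{ij}||\delta_{kj}|$. The sum of this over $k$ is at most $C$, and $|\Lambda_{ki}|\le\theta'$. Writing $v_i^\pm$ for the two variances, we get

$$\|v^\pm\Lambda\|_\square\le C\theta'+o(1).\tag{6.4}$$

For $i\in W$, choose $j$ maximizing $|J_{ij}|$, so that $|\delta_{ij}|\ge1/K$. Write $m_i=u+\delta_{ij}\xi_j$. Conditioning on all spins except $\xi_j$ gives

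$$\operatorname{Var}(g_i)\ge\operatorname{Var}(m_i^2)\ge3\delta_{ij}^2\,\mathbb Eu^2 .$$

If $i$ lies in two strong pairs, then $\mathbb Eu^2\ge\operatorname{Var}u\ge1/K$. Otherwise the two values of $\mathbb Eu$ differ by at least $|(\Lambda y)_i|-\mu_i$. In either case, $|(\Lambda y)_i|\ge\mu_i+\gamma$ implies $v_i^++v_i^-\ge\gamma^2/K$. By (6.4),

$$\|1_W\Lambda y\|_1\le2\gamma+K\gamma^{-2}(\theta'+o(1))\le3\gamma .$$

This bounds the first term of (6.3). The second follows by transposition, since (2.1) shows that $w^{-1}\Lambda$ is within $C\theta'$ of a symmetric matrix.

*Step 4: assembling the state.* Let $Z$ be the complement of $W$. If $Z$ is nonempty, condition $P$ on silence in $W$. The resulting state on $Z$ is $c$-regular and has the same $p_i$ and $\delta_{ij}$. Its increments are at most $\theta$, and its defect is at most $\eta n/|Z|$. Theorem 5.1 gives an urn state on $Z$ whose conditional probabilities differ from $\ell_i(\sigma_Z,0)$, summed over $i\in Z$, by at most

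$$\eta n+C|Z|(\theta+\eta n/|Z|)^{1/32}\le(C\gamma+o(1))n .$$

Let $Q$ be the product of this urn state, the states from Steps 1 and 2, and fair bits on the $o(1)n$ remaining neurons. It is linear, and its conditional probabilities are bounded away from 0 and 1 in terms of $c$.

On the blocks and on $U$, the part deleted from $m_i$ is $(\Lambda\xi)_i+O(\mu_i+\theta)$. On $Z$, we have $\ell_i(\sigma)-\ell_i(\sigma_Z,0)=(\Lambda1_W\sigma)_i+O(\mu_i)$. By (6.3), $\|F^P(\sigma)-F^Q(\sigma)\|_1\le C\gamma+o(1)$ for all $\sigma$. Hence $\operatorname{dist}(P,Q)\le C\gamma$ when $\eta_0$ is small, and it suffices to take $\gamma\le\varepsilon/C$. ∎

## 7. Discussions

We apply these results to two matters raised in [14]: the role of the architecture, and the second order model in large populations.

**7.1. Architecture.** The simulations of [14] use both random and band connections. As patterns of increments, these behave very differently.

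Fix $p,\kappa>0$ with $p+\kappa<1$. Let $A$ be the adjacency matrix of a simple $d$-regular graph, divided by $d$, and let $\lambda$ be the spectral norm of $A-\mathbf 1\mathbf 1^T/n$. Let $\eta^*$ be the infimum of $\max_{i,T}|R_{i,T}-1|$ over the states with all $p_i=p$ and $\Delta=\kappa A$.

**Theorem 7.1.** *With $C$ depending only on $p$ and $\kappa$,*

$$C^{-1}\|A^2-A\|_\square^2-1/d\le\eta^*\le C\lambda^{2/3}.$$

*Proof.* The upper bound is proved in Appendix A. For the lower bound, note that $\|A^2-A\|_\square\le2$. So it suffices to consider states with $\max|R_{i,T}-1|$ below a small constant, and these are $c$-regular for some $c=c(p,\kappa)$. Here $M=tA$ with $1/C\le t\le1$. Since

$$Ay=\Big(A\frac{\mathbf 1+y}2\Big)^2-\Big(A\frac{\mathbf 1-y}2\Big)^2,$$

Lemma 3.2 gives $\|[Ay,A]\|_\square\le C\sqrt{\eta+1/d}$. Finally, $[Ay,A]\mathbf 1=Ay-A^2y$. ∎

By Friedman's theorem [4], for fixed $d\ge3$ a uniformly random $d$-regular graph has $\lambda\le2/\sqrt d$ with probability tending to one as $n\to\infty$. For such graphs $\eta^*\le Cd^{-1/3}$. The increments of a nearly linear state can thus be sparse, even though their action on patterns is nearly homogeneous.

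Now join each neuron on a ring to its $r$ nearest neighbors on either side, with $d=2r\le n/4$. Choose $\vartheta\in(2\pi/n)\mathbb Z$ with $r\vartheta\in[\pi/2,3\pi/4]$. The vector $y_j=\cos j\vartheta$ has $\|y\|_1\ge1/2$. It is an eigenvector of $A$ with eigenvalue $\sin(r\vartheta)/(r\vartheta)+O(1/r)$, and the leading term lies in $[0.3,0.64]$. Thus $\|A^2-A\|_\square\ge1/10$ for large $d$, and $\eta^*$ stays above a positive constant.

This does not conflict with the simulations in [14]. They prescribe synapses rather than increments, and test sets $T$ of size two among ten sampled neurons.

**7.2. The second order MaxEnt model.** Under exact linearity each high order interaction is small [14]. Their sum need not be. Failures of homogeneous pairwise models in large populations are known (see [3]). Theorem 5.1 gives a bound that needs no homogeneity.

**Theorem 7.2.** *If $P$ is $c$-regular and $P_2$ is any state whose logarithm is quadratic, then*

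$$\frac1n\max_\sigma\Big|\log\frac{P(\sigma)}{P_2(\sigma)}\Big|\ge2^{-10}\|\Delta\|_\square^3-C(\eta+\delta)^{1/32}.$$

*Proof.* By Theorem 5.1 and Lemma 2.1, we may replace $P$ and $\Delta$ by $Q$ and $\Delta^Q$. If $\kappa_B$ is the slope of $\psi_B$, then $\|\Delta^Q\|_\square\le\sum_B|B||\kappa_B|/n$. Select the urns whose slopes have one given sign, chosen so that they carry at least half of this sum.

Let the $\tilde\sigma_i$ be independent with mean $t$ on the selected urns, and keep all other neurons silent. Then $\phi(t)=n^{-1}\mathbb E\log Q(\sigma)$ satisfies

$$\phi'(t)=\sum_{B\text{ selected}}\frac{|B|}nL(\psi_B(t))+O\big(\max_B1/|B|\big).$$

We have $L'''\ge32$. By Jensen's inequality, the fourth difference of $\phi$ with step $1/4$ is therefore at least

$$4^{-4}\cdot32\,(\|\Delta^Q\|_\square/2)^3-C(\eta+\delta)^{1/32}$$

in absolute value. The corresponding difference for $P_2$ vanishes. The absolute values of the coefficients in a fourth difference sum to 16, which gives the result. ∎

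For nonnegative increments, $\|\Delta\|_\square$ is the mean total increment received by a neuron. If this stays bounded below while $\eta$ and $\delta$ tend to zero, every second order model misestimates some pattern by a factor exponential in $n$. That pattern may be rare, so the theorem does not bound the multi-information fraction.

## 8. Conclusion

For $c$-regular states, the linearity condition is stable uniformly in the size of the network. With weak increments, near linearity forces a decomposition into independent homogeneous groups, up to exchanging activity and silence and up to a small error per neuron.

The hypothesis concerns all firing patterns, as does the definition in [14]. The conclusion controls conditional probabilities on average and pattern probabilities on the exponential scale, and it does not assert closeness in total variation. We have not determined the best exponent in Theorem 5.1, or whether Theorem 6.1 holds with a polynomial rate.

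## Appendix A.

**A.1. Nearly linear states on expanders.** We prove the upper bound in Theorem 7.1. The method is the standard construction of a potential from bounds on closed walks. Constants depend on $p$ and $\kappa$. Put $\varphi(u)=L(p+\kappa u)$ and

$$Y_i(\sigma)=\varphi((A\sigma)_i)-\varphi\Big(\frac1n\sum_{j\ne i}\sigma_j\Big).$$

This does not depend on $\sigma_i$, and flipping $\sigma_j$ changes it by at most $C(A_{ij}+1/n)$. Since $A$ has zero diagonal, $\lambda\ge1/n$. So the Euclidean norm of $Y(\sigma)$ is at most $C\lambda\sqrt n$.

For a walk by single flips, define its *work* by adding $Y_i$ when neuron $i$ turns on and subtracting $Y_i$ when it turns off. Consider a walk of $m$ steps from $\sigma$ to $\sigma'$ that flips neuron $i$ exactly $N_i$ times. The flips of $i$ alternate in sign. By summation by parts, their contribution differs from $Y_i(\sigma)(\sigma_i'-\sigma_i)$ by at most the sum of the absolute net changes of $Y_i$ over the $N_i$ intervals ending at these flips. Neuron $j$ changes in at most $\min(N_i,N_j)$ of those intervals. Therefore

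$$|\text{work}-Y(\sigma)\cdot(\sigma'-\sigma)|\le C\sum_{i,j}\Big(A_{ij}+\frac1n\Big)\sqrt{N_iN_j}\le C\Big(\lambda+\frac mn\Big)m.\tag{A.1}$$

Let $k=\lceil\lambda^{2/3}n\rceil\le2\lambda^{2/3}n$. By (A.1), a closed walk of length $m\le k$ has work at most $C\lambda^{2/3}m$. Cut a longer closed walk into at most $2m/k$ pieces of length at most $k$. The linear term in (A.1) is at most $C\lambda\sqrt{nk}$ on each piece, so these terms total at most $C\lambda^{2/3}m$. Hence every closed walk has work at most $\gamma$ times its length, where $\gamma=C\lambda^{2/3}$.

Let $G(\sigma)$ be the supremum of $(\text{work}-\gamma\cdot\text{length})$ over walks from $0$ to $\sigma$. Closing each walk by a fixed return path shows that $G$ is finite. Appending one flip shows that $|\partial_iG-Y_i|\le\gamma$. Thus

$$H(\sigma)=G(\sigma)-G(0)+\sum_{0\le m<\sum_j\sigma_j}\varphi(m/n)$$

satisfies $|\partial_iH-\varphi((A\sigma)_i)|\le\gamma$.

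Reset $H(e_i)=\varphi(0)$ and $H(e_i+e_j)=\varphi(0)+\varphi(A_{ij})$ for $i\ne j$. This changes each value by at most $2\gamma$. The state proportional to $e^H$ now has exactly $p_i=p$ and $\Delta=\kappa A$, and it satisfies $|L(F_i)-L(\ell_i)|\le5\gamma$ everywhere. Therefore $\max|R_{i,T}-1|\le5\gamma/(4p)\le C\lambda^{2/3}$. ∎

## References

[1] B. C. Arnold, E. Castillo, and J. M. Sarabia, *Conditionally specified distributions: an introduction*, Statist. Sci., 16:249–274, 2001.

[2] J. Besag, *Spatial interaction and the statistical analysis of lattice systems*, J. Roy. Statist. Soc. B, 36:192–236, 1974.

[3] L. Di Carlo, F. Mignacco, C. W. Lynn, and W. Bialek, *Extended mean-field theories for networks of real neurons*, arXiv:2504.15197.

[4] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc., 195(910), 2008.

[5] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19:175–220, 1999.

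[6] R. J. Glauber, *Time-dependent statistics of the Ising model*, J. Math. Phys., 4:294–307, 1963.

[7] B. M. Hill, D. Lane, and W. Sudderth, *Exchangeable urn processes*, Ann. Probab., 15:1586–1592, 1987.

[8] A. Kitaev, *Almost-idempotent quantum channels and approximate C\*-algebras*, arXiv:2405.02434.

[9] G. Kun, *On sofic approximations of property (T) groups*, arXiv:1606.04471.

[10] M. Nonnenmacher, C. Behrens, P. Berens, M. Bethge, and J. H. Macke, *Signatures of criticality arise in simple neural population models with correlations*, arXiv:1603.00097.

[11] Y. Roudi, S. Nirenberg, and P. E. Latham, *Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't*, PLoS Comput. Biol., 5:e1000380, 2009.

[12] H. Sariev and M. Savov, *Characterization of exchangeable measure-valued Pólya urn sequences*, arXiv:2305.10083.

[13] E. Schneidman, M. J. Berry II, R. Segev, and W. Bialek, *Weak pairwise correlations imply strongly correlated network states in a neural population*, Nature, 440:1007–1012, 2006.

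[14] Z.-Q. J. Xu, G. Bi, D. Zhou, and D. Cai, *A dynamical state underlying the second order maximum entropy principle in neuronal networks*, Commun. Math. Sci., 15:665–692, 2017.
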